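# ONE SCORE AND ONE PAIR OF WORLDS: A SHORT PROOF OF THE NOISY-VALIDATION FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated noisy readings can fail to reveal which of two predictors is better. Anonymous (2026) determined the order of this failure under four kinds of information about the errors. This note proves that theorem in full from two constructions. The sign of one sample mean attains every upper bound. One pair of worlds, built from four random signs with tilted parities, gives every lower bound, with the cubic, quartic and sampling terms appearing together in an exact product formula. The proof is elementary and self-contained. Its constants are explicit, and it covers every noise radius up to one.

## 1 INTRODUCTION

Choosing between two predictors requires only the sign of their risk difference. When a positive target is read with errors on the log scale, that sign depends on the unknown exponential mean of the error. Theorem 1 of Anonymous (2026), called *the source* below, measures the resulting loss. For errors of size $b$, second-order information leaves an ambiguity of order $b^3$. A third-order cap $\kappa$ leaves $\kappa+b^4$, and knowledge of the exponential mean leaves none. Observing only $n$ objects adds $n^{-1/2}$ in each case.

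The only earlier proof I know is in the source's Appendix A, and it treats the cases separately. Its upper bounds use a Hermite-interpolation envelope and three sample rules, one of which needs sample splitting, projection and control of a reciprocal. Its lower bounds use three pairs of worlds, two of them analyzed by series expansion for small $b$.

Two observations remove this casework. **Nothing needs to be divided.** The unknown exponential mean is at least one, so multiplying the risk difference by it preserves the sign and cannot shrink the gap. A plain average estimates the product up to the allowed bias. **Parity separates the moments.** Tilting the products of three and of four random signs leaves the mean and variance of their sum unchanged, while shifting its exponential mean by an exact cubic-plus-quartic amount. A single pair of worlds, checked once, then serves the whole theorem.

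**Which ideas are inherited?** The theorem is the source's. So are the exchange of a component between target and error, the use of a symmetric negatively correlated vector to keep readers uncorrelated, and the biased sign behind the sampling term. The source also uses Taylor's formula and bounds regret by estimation error. The other tools are classical. Clearing a denominator is the device of Fieller (1954). Laws specified through products of signs appear in Bahadur (1961), and parity underlies Bernstein's example of pairwise independence, which the source uses for another purpose. Diakonikolas et al. (2015, Proposition B.2) give a related even/odd moment matching. The testing inequality is Le Cam's (see Tsybakov, 2009, Chapter 2) and is reproved here. In different models, Yata (2025) studies minimax regret under partial identification, and Shirota (2026) constructs identical observations with opposite risk rankings. The contribution of this note is the single score, the single pair of worlds and the shorter proof they allow.

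## 2 READINGS, CANDIDATES AND RULES

An object has an input $H\sim\nu$, a hidden target $Y=e^T\in(0,1)$ and readings $Z_j=T+\eta_j$ for $j=1,\dots,J$. Fix $J\ge3$ and $\theta\in(0,1)$. As in the source's theorem, reader biases are known to be zero.

**The base class.** A *world* is a law of $(H,T,\eta)$ such that, for a known $b$ and some constants $G_j$,

$$|\eta_j|\le b,\qquad \mathbb E\eta_j^2=v:=\theta b^2, \tag{1}$$

$$\mathbb E[\eta_j\mid T,H]=0,\qquad \mathbb E[\eta_j\eta_k\mid T,H]=0\ \ (j\ne k),\qquad \mathbb E[e^{\eta_j}\mid T,H]=G_j. \tag{2}$$

**The comparison.** The candidates are $f=m-w/2$ and $g=m+w/2$. Here $m$ and $w$ are fixed functions of $H$ with $0<m_-\le m\le m_+<1$ and $0<w\le2\min\{m,1-m\}$. In particular, $w\le1$ and $K:=\mathbb E[wm]\in(0,1]$. The risk difference is

$$\Delta=\mathbb E(Y-f)^2-\mathbb E(Y-g)^2=2(\mathbb E[wY]-K). \tag{3}$$

Positive $\Delta$ favors $g$. Choosing the worse candidate incurs regret $|\Delta|$, and otherwise regret is zero.

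**The information.** Label the declared triple of readers $1,2,3$, and put

$$W=(Z_1-Z_2)^2(Z_1-Z_3),\qquad \psi=\mathbb EW-\mathbb E\eta_1^3.$$

The class $\mathcal C_2$ is the base class. The class $\mathcal C_{3,\kappa}$ adds the known restriction $|\mathbb E\eta_j^3|\le\kappa$ for all $j$, and $\mathcal C_{\psi,\kappa}$ instead adds $|\psi|\le\kappa$. In $\mathcal C_G^{\rm full}$, every base world is allowed and the rule is told the multipliers $1/G_j$.

**The values.** Rules may randomize. Write $\mathcal V_n$ for the minimax expected regret of a forced choice based on $n$ independent copies of $(H,Z)$. A *population rule* is given the law of $(H,Z)$ itself. Its minimax regret $\mathcal V^{\rm pop}$ is written $\mathcal V_\infty$, with the convention $\infty^{-1/2}=0$. When abstention is allowed, $\rho^\Delta$ is the infimum of the $x\ge0$ for which some population rule errs in no world and commits whenever $|\Delta|>x$.

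## 3 TWO CONSTRUCTIONS DETERMINE THE FRONTIER

Define

$$h=\min\left\{\frac{1-m_+}{5},\ \frac{1-\sqrt\theta}{4},\ \frac{\sqrt\theta}{2J}\right\},\qquad c=\frac{Kh^4}{256}. \tag{4}$$

**Theorem 1** (The source's frontier, with explicit constants)**.** *Let $0<b\le1$ and $0\le\kappa\le b^3$, and assign each class a floor $r$:*

| Information | Floor $r$ |
|---|---|
| Second order: $\mathcal C_2$ | $b^3$ |
| Marginal cap: $\mathcal C_{3,\kappa}$ | $\kappa+b^4$ |
| Signed closure: $\mathcal C_{\psi,\kappa}$ | $\kappa+b^4$ |
| Exact transport: $\mathcal C_G^{\rm full}$ | $0$ |

*In every row, and for every $n\in\{1,2,\dots,\infty\}$,*

$$cr\le\rho^\Delta\le2r,\qquad c\,(r+n^{-1/2})\le\mathcal V_n\le r+6n^{-1/2}.$$

This gives every entry of the source's Theorem 1, uniformly in the cap and in $n$, with $b_0=1$ and $C=6$. The next two subsections describe the mechanisms, and Appendix A contains the whole proof.

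### 3.1 A sign can be found without dividing

Write $G=G_1$. Since $\mathbb E[we^{Z_1}]=G\,\mathbb E[wY]$, equation (3) becomes

$$G\Delta=2\big(\mathbb E[we^{Z_1}]-KG\big). \tag{5}$$

The right side is linear in $G$. We may therefore replace $G$ by any bounded statistic whose mean is within order $r$ of it. That statistic may depend on the same object's readings, because only its mean and range matter. This is why signed closure needs no separate argument.

### 3.2 Parity hides the winner from second moments

Let $A_+$ and $A_-$ be independent scaled sums of four signs, with their third- and fourth-order products tilted in opposite directions. Each sum has the mean and variance that independent signs would give. Their normalized exponential means are exactly $1+q$ and $1-q$, with $q$ of order $r$.

One world puts $A_+$ in the log target and $A_-$ in every reader's error, and the other does the reverse. The readings depend on them only through $A_++A_-$. The target is also multiplied by $1+hU$, where $U$ is a sign with mean $\pm\epsilon$ and $\epsilon$ has order $n^{-1/2}$. The risk differences are then

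$$\Delta_\pm=2K\big[(1\pm q)(1\pm h\epsilon)-1\big].$$

Both factors contribute to the gap, but only the faint bias of $U$ helps to tell the worlds apart.

## 4 CONCLUSION

The four rows of the frontier follow from one argument. The supplied information limits the bias of a linear score, and it permits a parity tilt of the same order that the readings cannot detect. Up to constants, a single pair of worlds is least favorable for the structural and sampling terms together.

## A FULL PROOF OF THEOREM 1

Fix a row and choose a statistic $\widehat G$ and weights $t_3,t_4\in[0,1]$ as follows. In each row, $r=t_3b^3+t_4b^4$.

| Class | $\widehat G$ | $(t_3,t_4)$ |
|---|---|---|
| $\mathcal C_2$ | $1+v/2$ | $(1,0)$ |
| $\mathcal C_{3,\kappa}$ | $1+v/2$ | $(\kappa/b^3,1)$ |
| $\mathcal C_{\psi,\kappa}$ | $1+v/2+W/6$ | $(\kappa/b^3,1)$ |
| $\mathcal C_G^{\rm full}$ | $G$ | $(0,0)$ |

### A.1 One score gives all upper bounds

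Jensen's inequality gives $G=\mathbb Ee^{\eta_1}\ge1$. Since $|\eta_1|\le b\le1$, Taylor's formula gives

$$\left|G-1-\frac v2\right|\le\frac{e\,b^3}{6},\qquad \left|G-1-\frac v2-\frac{\mathbb E\eta_1^3}{6}\right|\le\frac{e\,b^4}{24}.$$

Hence $|G-\mathbb E\widehat G|\le r/2$ in every row. By (5), the observable score $D=2(we^{Z_1}-K\widehat G)$ satisfies

$$|\mathbb ED-G\Delta|=2K\,|G-\mathbb E\widehat G|\le r. \tag{6}$$

Because $0<we^{Z_1}\le e$ and $|W|\le8$, the score lies in an interval of length at most $2e+16/3<12$. Its standard deviation is therefore at most $6$.

Let $\bar D_n$ be the sample mean, with $\bar D_\infty=\mathbb ED$. Choose $g$ if $\bar D_n>0$ and $f$ otherwise. A wrong choice forces $\bar D_n\Delta\le0$, and then $|\Delta|\le G|\Delta|\le|\bar D_n-G\Delta|$. In every world, the expected regret is thus at most

$$\mathbb E|\bar D_n-G\Delta|\le r+6n^{-1/2}.$$

For $\rho^\Delta$, follow the sign of $\mathbb ED$ when $|\mathbb ED|>r$ and abstain otherwise. By (6) and $G\ge1$, this rule never errs, and it commits whenever $|\Delta|>2r$.

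### A.2 One pair of worlds carries all three terms

Products of distinct coordinates are orthonormal under the uniform law on $\{-1,1\}^d$. Consequently, if coefficients $c_I$ indexed by nonempty sets satisfy $\sum_I|c_I|\le1$, then

$$1+\sum_Ic_I\prod_{i\in I}x_i \tag{7}$$

is a density relative to that law, and under it $\prod_{i\in I}x_i$ has mean $c_I$.

**Lemma 2** (Tilted parity)**.** *Put $a=hb$. For $\sigma=\pm1$, let $S\in\{-1,1\}^4$ have density $1+\frac\sigma2x_1x_2x_3(t_3+t_4x_4)$, and set $A_\sigma=a(S_1+S_2+S_3+S_4)$. Then*

$$\mathbb EA_\sigma=0,\qquad \mathbb EA_\sigma^2=4a^2,\qquad \mathbb EA_\sigma^3=3\sigma t_3a^3,\qquad \frac{\mathbb Ee^{A_\sigma}}{\cosh^4a}=1+\sigma q,$$

*where $q=\frac12(t_3\tanh^3a+t_4\tanh^4a)$.*

*Proof.* By (7), $S_1S_2S_3$ has mean $\sigma t_3/2$ and $S_1S_2S_3S_4$ has mean $\sigma t_4/2$. All other nonempty products of distinct signs have mean zero. Expand the first three powers of the sum using $S_i^2=1$, noting that $S_1S_2S_3$ occurs six times in the cube. For the last identity, expand $e^{A_\sigma}/\cosh^4a=\prod_i(1+S_i\tanh a)$. □

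**The worlds.** Put $\epsilon=(2n)^{-1/2}$ and $s=\sqrt{v-4a^2}$. By (4), $v\ge4J^2a^2$, so $s^2\ge4a^2\binom J2$. Thus (7) provides signs $N\in\{-1,1\}^J$ with density

$$1-\frac{4a^2}{s^2}\sum_{j<k}x_jx_k.$$

The vectors $N$ and $-N$ have the same law, and $s^2\mathbb EN_jN_k=-4a^2$ for $j\ne k$.

In world $\sigma$, take $H,A_+,A_-,N,U$ independent, where $U$ is a sign with mean $\sigma\epsilon$. Define

$$Y=m(H)(1+hU)\frac{e^{A_\sigma}}{\cosh^4a},\qquad \eta_j=A_{-\sigma}+sN_j. \tag{8}$$

**Both worlds lie in the base class.** The choice of $h$ gives

$$0<Y<m_+e^{5h}\le m_+e^{1-m_+}\le1,\qquad |\eta_j|\le4hb+\sqrt\theta\,b\le b.$$

Moreover, $\mathbb E\eta_j=0$, $\mathbb E\eta_j^2=4a^2+s^2=v$, and $\mathbb E\eta_j\eta_k=4a^2-4a^2=0$ for $j\neq k$. Since $\eta$ is independent of $(T,H)$, conditions (1) and (2) hold.

**Both worlds carry the same side information.** The statistic $W=s^3(N_1-N_2)^2(N_1-N_3)$ is odd in $N$, so $\mathbb EW=0$. Third moments of independent centered variables add, and therefore

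$$|\psi|=|\mathbb E\eta_j^3|=3t_3a^3\le t_3b^3.$$

In the two capped rows the right side equals $\kappa$, as required. In the exact-transport row, $t_3=t_4=0$. Then $A_+$ and $A_-$ have the same law, so the supplied multipliers agree.

**The winners are opposite.** By (3), (8) and Lemma 2, $\Delta_\sigma=2K[(1+\sigma q)(1+\sigma h\epsilon)-1]$. Hence

$$\sigma\Delta_\sigma=2K(q+h\epsilon+\sigma qh\epsilon)\ge K(q+h\epsilon)\ge8c\,(r+n^{-1/2}). \tag{9}$$

The first inequality uses $2xy\le x+y$ on $[0,1]^2$. For the second, $\tanh a\ge a/2$ on $[0,1]$ gives $q\ge h^4r/32$, and also $h\epsilon\ge h^4n^{-1/2}/32$.

### A.3 The readings cannot separate the pair

In both worlds,

$$Z_j=\log\frac{m(H)(1+hU)}{\cosh^4a}+A_++A_-+sN_j.$$

The conditional law of $(H,Z)$ given $U$ therefore does not depend on $\sigma$.

**Population rules.** Take $n=\infty$, and assume $r>0$, since otherwise the lower bounds are trivial. Now $\epsilon=0$, so the two observed laws coincide while the winners differ. A rule that never errs must abstain in both worlds, and (9) gives $\rho^\Delta\ge8cr$. A forced choice errs with probability at least $1/2$ in one world, so $\mathcal V_\infty\ge4cr$.

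**Sample rules.** For finite $n$, the $n$ copies of $U$ have mass function $p_\pm(u)=\prod_{i=1}^n\frac{1\pm\epsilon u_i}{2}$. Given their values $u$, a rule chooses $f$ with a probability $\phi(u)$ that is the same in both worlds. Summing over $u\in\{-1,1\}^n$, its two error probabilities total

$$\sum\big(p_+\phi+p_-(1-\phi)\big)\ge\sum\min(p_+,p_-)\ge\frac12\Big(\sum\sqrt{p_+p_-}\Big)^2=\frac{(1-\epsilon^2)^n}{2}\ge\frac{1-n\epsilon^2}{2}=\frac14.$$

The second inequality is Cauchy–Schwarz, using $p_+p_-=\min(p_+,p_-)\max(p_+,p_-)$ and $\sum\max(p_+,p_-)\le2$. One of the worlds thus has error probability at least $1/8$, and (9) gives $\mathcal V_n\ge c\,(r+n^{-1/2})$. Together with Section A.1, this proves Theorem 1. □
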